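# A Short Proof That DP-SGD Is Optimal Beyond Uniform Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Kale, Xu, Zhang and Sanghavi (2023) analyze differentially private stochastic gradient descent (DP-SGD) when each sample has its own Lipschitz constant. Their central theorem says that DP-SGD is optimal for unconstrained convex problems when these constants are heavy-tailed and the objective is sharp. We give elementary proofs of both the upper and the lower bound. The upper bound comes from one potential, whose square root grows by at most the step size times the clipping bias in each iteration. This removes the sharpness assumption, and it also yields their clip norm theorem with the same constants. The lower bound comes from Laplace's rule of succession, Hoeffding's inequality and group privacy. We prove it as stated, prove its scale-invariant form in the usual range of privacy parameters, and show that this stronger form needs a restriction on the range.

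## 1. Introduction

Private training of machine learning models is usually done with DP-SGD (Abadi et al., 2016). To minimize $f=\frac1n\sum_{i=1}^n f_i$, the algorithm clips per-sample gradients to norm $\tau$, averages them, and adds Gaussian noise proportional to $\tau$. Lowering $\tau$ reduces the noise but biases the gradient.

Das et al. (2023), henceforth DKXZS, study this tradeoff when $f_i$ has a sample-dependent Lipschitz constant $G_i$. On an unbounded domain the bias is multiplied by the distance from the iterate to the optimum. They control this distance either by a separate estimate, which loses in the rate, or by a sharpness assumption. *Is either device needed?*

We show that neither is. Our bounds concern the expected suboptimality of the output, called the optimization risk. For $(\varepsilon,\delta)$-differential privacy (DP) in dimension $d$, they are written in terms of

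$$\varphi:=\frac{\sqrt{\nu d\log(1/\delta)}}{n\varepsilon}<1,$$

where $\nu\ge1$ is an absolute constant. We regard as the **main theorem** of DKXZS the convex rate $\varphi^{1-1/k}$ under a bounded $k^{\text{th}}$ moment: the upper bounds in their Theorems 6.2 and 6.5 and the lower bound in their Theorem 6.6. Our **contributions** follow, and Table 1 compares the proofs.

**(a)** One potential bound (Lemma 4.2) gives risk $\mathcal O(\varphi^{1-1/k})$ **without sharpness** (Theorem 6.3). In this generality DKXZS obtain $\mathcal O(\varphi^{1-2/(k+1)})$ and leave the optimal rate open. The same lemma gives their other headline result, on the choice of clip norm (Theorem 5.2).

**(b)** We prove the lower bound directly from the definition of DP (Theorem 6.5). The original proof passes through zero-concentrated DP (zCDP). That step is invalid, so our argument also repairs the result (Remark 6.6).

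**Table 1: Ingredients of the proofs.**

| Result in DKXZS | Original proof | This work |
|---|---|---|
| Thm. 6.2 (heavy tails) | Hölder–Markov bias lemma and a separate bound on the path of the iterates | Lemma 4.2, with a better rate |
| Thm. 6.5 (heavy tails, sharp $f$) | A second analysis, split by distance to the optimum | The same argument, without sharpness |
| Thm. 6.6 (lower bound) | Constant-weight packing, Chernoff bounds, three cases for the output's norm, conversion to zCDP, a private Fano inequality | A posterior mean, Hoeffding's inequality, group privacy |
| Thm. 5.4 (clip norm) | Its own telescoping argument | Lemma 4.2 with $B=0$ |

## 2. Related Work

**Biased Gradients on Unbounded Domains:** Schmidt et al. (2011, Lemma 1) analyze inexact proximal gradient methods through a square-root Gronwall inequality. Our potential is a version of that idea which carries the accumulated risk along with the distance. Liu and Zhou (2023) and Parletta et al. (2024) handle clipping bias on unbounded domains without privacy, for moments of order at most two. Vatan Khah et al. (2025) treat the private smooth case for the same moments.

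**Lower Bounds under Uniform Lipschitzness:** Our lower bound uses the fingerprinting method of Bun et al. (2014). Identity (7) below is a form of the fingerprinting lemma of Bun et al. (2017), and Narayanan (2023) uses posterior calculations for a similar purpose. Repeating records to gain the factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman (2016). The closest argument to ours is that of Cai et al. (2021), who resample the rows of a fingerprinting code to obtain i.i.d. data and then invoke a theorem on robust codes. We work only with expectations and need no such theorem. Lee et al. (2021) transfer constrained lower bounds to $\mathbb R^d$ by Lipschitz extension.

**Lower Bounds under Bounded Moments:** Mixing rare large samples with zeros is a standard construction (Barber and Duchi, 2014; Kamath et al., 2022). Narayanan (2023) and Lowy (2026) combine it with fingerprinting. Lowy treats population risk on a bounded domain for $k\ge2$, up to logarithmic factors. Here we need the empirical risk on $\mathbb R^d$, every $k>1$, and the logarithmic factor. Our loss function is a variant of the one in DKXZS. We know of no other proof of their theorem in this form.

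## 3. Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean, $\Pi_K$ is the projection onto $K$, and $\mathrm{clip}(z,\tau)=z\min(1,\tau/\|z\|)$.

**Definition 3.1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal Z)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal Z')\in E)+\delta$ for all events $E$ and all datasets $\mathcal Z,\mathcal Z'$ that differ in one sample.

If the datasets differ in at most $N$ samples, iterating the definition and using $\sum_{j<N}e^{\varepsilon j}\le e^{\varepsilon N}/\varepsilon$ gives *group privacy*:

$$\mathbb P(\mathcal A(\mathcal Z)\in E)\le e^{\varepsilon N}\big(\mathbb P(\mathcal A(\mathcal Z')\in E)+\delta/\varepsilon\big).\tag{1}$$

**Problem Setting and DP-SGD:** The dataset $\mathcal Z=(x_1,\dots,x_n)$ is drawn i.i.d. from $\mathcal D$, with any labels included in the $x_i$. Let $f_i(w)=\ell(w,x_i)$. The domain $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and may be $\mathbb R^d$. We assume that $f$ is convex and attains its minimum $f^*$ over $\mathcal W$ on the set $\Psi$. For nonsmooth losses, $\nabla f_i$ denotes a fixed choice of subgradient. Put

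$$\rho(w):=\mathrm{dist}(w,\Psi),\qquad R:=\rho(w_0).$$

Thus $R\le\|w_0-w^*\|$ for every $w^*\in\Psi$.

> **Algorithm 1 (DP-SGD).** For $t=0,\dots,T-1$:
> 1. Put each index in the batch $\mathcal S_t$ independently with probability $b/n$, where $b\ge1$.
> 2. Set $g_t=\frac1b\sum_{i\in\mathcal S_t}\mathrm{clip}(\nabla f_i(w_t),\tau)+\zeta_t$, where $\zeta_t\sim\mathcal N(0,\sigma^2I_d)$ and $d\sigma^2=T\varphi^2\tau^2$.
> 3. Set $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta g_t)$.
>
> Output $w_{\rm priv}$, chosen uniformly from $w_0,\dots,w_{T-1}$.

The noise level is the one that DKXZS take from Abadi et al. (2016), so the privacy guarantee is unchanged. We also keep their step size. For a free parameter $C>0$,

$$\psi:=\sqrt{1/T+\varphi^2},\qquad \eta:=\frac{C}{T\tau\psi}.$$

**Definition 3.2 (Optimization Risk).** $\mathrm{OR}(T):=\mathbb E[f(w_{\rm priv})]-f^*$, where the dataset is held fixed.

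The Appendix contains all proofs, along with the full versions of the theorems in Section 6.

## 4. Generalized Lipschitzness and a Potential Bound

**Assumption 4.1 (Generalized Lipschitzness).** There is a function $G(x)$ with $\|\nabla_w\ell(w,x)\|\le G(x)$ for all $w\in\mathcal W$. We write $G_i=G(x_i)$.

The mean update direction of DP-SGD is $h(w):=\frac1n\sum_i\mathrm{clip}(\nabla f_i(w),\tau)$. The next lemma reduces each upper bound to a pointwise inequality for $h$.

**Lemma 4.2 (Potential Bound).** *Suppose that $F:\mathcal W\to[0,\infty)$ and $A,B\ge0$ satisfy*

$$\langle h(w),\,w-\Pi_\Psi(w)\rangle\ge F(w)-A-B\rho(w)\qquad\text{for all }w\in\mathcal W.\tag{2}$$

*Then*

$$\mathbb E[F(w_{\rm priv})]\le\frac{1}{2\eta T}\Big(\sqrt{R^2+2C^2+2\eta TA}+\eta TB\Big)^2.$$

## 5. Clip Norm Selection under Generalized Lipschitzness

In this section, order the samples so that $0<G_1\le\dots\le G_n$. Assume that each $f_i^*:=\inf_{\mathcal W}f_i$ is finite. We exclude the case $\Psi=\mathcal W$, in which the risk is zero.

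**Definition 5.1.** Let $\Delta:=f^*-\frac1n\sum_if_i^*$, and for $\tau\in(0,G_n]$ let

$$\alpha(\tau):=G_n\inf_{w\in\mathcal W\setminus\Psi}\frac{\sum_i\min(1/\tau,1/G_i)\,(f_i(w)-f_i^*)}{\sum_i(f_i(w)-f_i^*)}\ \in\ [1,G_n/\tau].$$

**Theorem 5.2 (Convex Case).** *If each $f_i$ is convex and Assumption 4.1 holds, then for all $T$ and all $\tau\in(0,G_n]$,*

$$\mathrm{OR}(T)\le\frac{G_n\psi}{\alpha(\tau)}\Big(\frac{R^2}{2C}+C\Big)+\Big(\frac{G_n}{\tau\alpha(\tau)}-1\Big)\Delta.$$

Taking $T=1/(3\varphi^2)$ gives $\psi=2\varphi$ and recovers Theorem 5.4 of DKXZS. Under interpolation ($\Delta=0$), the bound is smallest for $\tau\le G_1$.

**Remark 5.3 (Iterates in $\Psi$).** The original proof is already short, and we reuse its per-sample estimate. However, it applies the inequality defining $\alpha$ at iterates that may lie in $\Psi$, where that inequality can fail. For example, take $\mathcal W=[0,2]$, $f_1(w)=w$, $f_2(w)=\max(1-w,2w-2)$ and $\tau=1$. The ratio in Definition 5.1 has infimum $3/4$ outside $\Psi=[0,1]$, but equals $1/2$ at $w=0$. Measuring distance to the whole set $\Psi$ closes this gap at no cost.

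## 6. Optimality of DP-SGD under Heavy-Tailed Lipschitz Constants

**Assumption 6.1 (Bounded $k^{\text{th}}$ Moment).** Assumption 4.1 holds, and $(\mathbb E_{x\sim\mathcal D}[G(x)^k])^{1/k}\le G$ for some $k>1$ and $G>0$.

We record the additional assumption of DKXZS only for comparison.

**Assumption 6.2 (Sharpness).** There are $w^*\in\Psi$ and $D=\mathcal O(1)$ such that $f(w)-f^*>16G\varphi^{1-1/k}\|w-w^*\|$ whenever $\|w-w^*\|>D$.

**Theorem 6.3 (Unconstrained Convex Case).** *Suppose Assumption 6.1 holds, and fix $\gamma\in(0,1)$. Set $T=\lceil\varphi^{-2}\rceil$ and $\tau=G(\gamma\psi)^{-1/k}$. With probability at least $1-\gamma$ over $\mathcal Z$,*

$$\mathrm{OR}(T)\le\frac{\sqrt2\,G}{\gamma^{1/k}}\Big(\frac{R^2}{C}+3C\Big)\varphi^{1-\frac1k}.$$

*Only $f$ needs to be convex, and $\mathcal W$ may be $\mathbb R^d$.*

**Remark 6.4 (Comparison with Prior Results).** This improves the exponent in Theorem 6.2 of DKXZS. With $\gamma=1/4$, it gives their Theorem 6.5 without Assumption 6.2. Their distance estimate charges each iteration for the whole length of the gradient step. By convexity, the true gradient does not increase the distance to $\Psi$ to first order, so our potential charges only for the bias and the second-order term.

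**Theorem 6.5 (Lower Bound for Unconstrained Convex Case).** *Let $\delta<e^{-\varepsilon^2}$. There is a convex loss on $\mathbb R^d$ for which, on every dataset, $\Psi$ lies in the unit ball and Assumption 6.2 holds up to a constant factor. For every $(\varepsilon,\delta)$-DP algorithm, some $\mathcal D$ satisfying Assumption 6.1 with $G=3$ makes the expected risk $\Omega(\varphi^{1-1/k})$, in the following senses.*

1. *With no further condition, the implied constant depends only on $d,\varepsilon,\delta$.*
2. *The implied constant depends only on $\kappa\in(0,1)$ if*
$$\kappa\log(1/\delta)\le d\qquad\text{and}\qquad\delta^{1-\kappa}\le\varepsilon\,d^{-\max(1,\varepsilon)/2}.\tag{3}$$

For $\varepsilon\le1$ and $n\ge3$, condition (3) includes the usual range $e^{-\mathcal O(d)}\le\delta\le n^{-1-\Omega(1)}$, because $\varphi<1$ then gives $\sqrt d/\varepsilon\le n$.

**Remark 6.6 (Comparison with the Original Lower Bound).** Theorem 6.6 of DKXZS asserts risk $\Omega(\varphi^{1-1/k})$ and places no bound on $G$. Part 1 proves this on their entire parameter range. Multiplying the loss by a factor depending only on $d,\varepsilon,\delta$ even makes the constant absolute, while preserving both assumptions.

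Their proof aims at the stronger, scale-invariant bound $\Omega(G\varphi^{1-1/k})$, which is part 2. It uses the claim that $(\varepsilon,\delta)$-DP implies zCDP. This claim is false: publishing the data with probability $\delta$ is $(0,\delta)$-DP but has infinite Rényi divergences. The conversion they cite from Bun and Steinke (2016) assumes a DP guarantee for every $\delta$ at once. In fact, the scale-invariant bound fails if either inequality in (3) is dropped (Appendix E).

## 7. Limitations

We do not revisit the nonconvex bound of DKXZS, whose proof is already a direct application of smoothness. We do not claim that (3) is the exact boundary for the scale-invariant lower bound, particularly for large $\varepsilon$. As in DKXZS, the upper bound holds with a prescribed probability over the dataset, while the lower bound is in expectation.

## 8. Conclusion

A single potential yields the convex upper bounds of DKXZS and shows that sharpness is unnecessary. A posterior mean identity yields the matching lower bound without packings, Fano inequalities or a change of privacy notion.

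# Appendix

**Contents**

- Appendix A: Proof of Lemma 4.2
- Appendix B: Proof of Theorem 5.2
- Appendix C: Full Version and Proof of Theorem 6.3
- Appendix D: Full Version and Proof of Theorem 6.5
- Appendix E: Examples for Condition (3)

## A. Proof of Lemma 4.2

Given $w_t$, the vector $g_t$ has mean $h(w_t)$, whose norm is at most $\tau$. Sampling contributes variance at most $\tau^2/b$, and the noise contributes $T\varphi^2\tau^2$. Hence

$$\eta^2\,\mathbb E\|g_t\|^2\le\eta^2\tau^2(2+T\varphi^2)\le 2C^2/T.$$

Projection onto $\mathcal W$ is nonexpansive, so $\rho(w_{t+1})\le\|w_t-\eta g_t-\Pi_\Psi(w_t)\|$. Square this, take expectations and apply (2). With $r_t^2:=\mathbb E[\rho(w_t)^2]$ and $c:=2C^2/T+2\eta A$, and using $\mathbb E[\rho(w_t)]\le r_t$, we get

$$r_{t+1}^2\le r_t^2-2\eta\,\mathbb E[F(w_t)]+c+2\eta Br_t.$$

Define the potential

$$\Phi_t:=r_t^2+2\eta\sum_{s<t}\mathbb E[F(w_s)]+(T-t)c.$$

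Since $r_t^2\le\Phi_t$,

$$\Phi_{t+1}\le\Phi_t+2\eta B\sqrt{\Phi_t}\le\big(\sqrt{\Phi_t}+\eta B\big)^2.$$

Therefore $\sqrt{\Phi_T}\le\sqrt{\Phi_0}+\eta TB$. The lemma follows because $\Phi_0=R^2+Tc$ and $\Phi_T\ge2\eta T\,\mathbb E[F(w_{\rm priv})]$. ∎

## B. Proof of Theorem 5.2

Let $a:=\tau\alpha(\tau)/G_n\in(0,1]$. We verify (2) with $F=a(f-f^*)$, $A=(1-a)\Delta$ and $B=0$.

For $w\in\Psi$, it reads $0\ge-A$. For $w\notin\Psi$, put $v=\Pi_\Psi(w)$. Clipping multiplies $\nabla f_i(w)$ by some $\lambda_i\in[\min(1,\tau/G_i),1]$. By convexity of $f_i$ and Definition 5.1,

$$\begin{aligned}
\langle h(w),w-v\rangle&\ge\frac1n\sum_i\lambda_i\big[(f_i(w)-f_i^*)-(f_i(v)-f_i^*)\big]\\
&\ge\frac1n\sum_i\min(1,\tau/G_i)\,(f_i(w)-f_i^*)-\Delta\\
&\ge a\,(f(w)-f^*+\Delta)-\Delta.
\end{aligned}$$

Lemma 4.2 gives $a\,\mathrm{OR}(T)\le\big(\frac{R^2}{2C}+C\big)\tau\psi+(1-a)\Delta$. Divide by $a$. ∎

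## C. Full Version and Proof of Theorem 6.3

**Theorem C.1 (Unconstrained Convex Case).** *Suppose Assumption 6.1 holds, and put $G_\gamma:=G\gamma^{-1/k}$. With probability at least $1-\gamma$ over $\mathcal Z$, for all $T$, $\tau$ and $C$,*

$$\mathrm{OR}(T)\le\frac{\tau\psi}{2C}\Big(\sqrt{R^2+2C^2}+C\theta\Big)^2,\qquad\theta:=\frac{G_\gamma^k}{k\tau^k\psi}.\tag{4}$$

For $\tau=G_\gamma\psi^{-1/k}$ we have $\theta=1/k$, so the right side is at most $G_\gamma(R^2/C+3C)\psi^{1-1/k}$. Theorem 6.3 follows since $\psi\le\sqrt2\,\varphi$ when $T\ge\varphi^{-2}$.

**Proof.** By Markov's inequality, $\frac1n\sum_iG_i^k\le G_\gamma^k$ with probability at least $1-\gamma$. Bernoulli's inequality gives $(y-1)_+\le y^k/k$ for $y\ge0$. On this event, for every $w$,

$$\|h(w)-\nabla f(w)\|\le\frac1n\sum_i(G_i-\tau)_+\le\frac{G_\gamma^k}{k\tau^{k-1}}=:B.$$

By convexity of $f$ and Cauchy–Schwarz, (2) holds with $F=f-f^*$, $A=0$ and this $B$. Since $\eta TB=C\theta$, Lemma 4.2 gives (4). ∎

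**Remark C.2 (The Original Constants).** The explicit bounds in the appendix of DKXZS also follow, for their own choices of $\tau$.

*Their Theorem J.1* takes $\tau=G_\gamma\psi^{-2/(k+1)}$. Put $\omega=\psi^{(k-1)/(k+1)}$, so that $\tau\psi=G_\gamma\omega$ and $\theta=\omega/k$. Since $\psi\le2$, we have $\omega\le1+\frac{k-1}{k+1}\le k$. Thus $\theta\le\min(1,\omega)$. Expand (4), and use $\sqrt{R^2+2C^2}\le R+\sqrt2C$ and $(\sqrt2-1)\theta+\theta^2/2\le1$. This gives

$$\mathrm{OR}(T)\le G_\gamma\Big[\Big(\frac{R^2}{2C}+2C\Big)\omega+(R+C)\,\omega^2\Big].$$

*Their Theorem K.1* takes $\gamma=1/4$, $T\ge\varphi^{-2}$ and $\tau=G\psi^{-1/k}$, so that $B\le8G\varphi^{1-1/k}$. Assumption 6.2 gives $B\rho(w)\le\frac12(f(w)-f^*)+8GD\varphi^{1-1/k}$. Apply Lemma 4.2 with $F=\frac12(f-f^*)$, $A=8GD\varphi^{1-1/k}$ and no distance term. This gives

$$\mathrm{OR}(T)\le G\Big(\frac{R^2}{C}+2C\Big)\psi^{1-1/k}+16GD\varphi^{1-1/k}.$$

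## D. Full Version and Proof of Theorem 6.5

**Theorem D.1 (Lower Bound for Unconstrained Convex Case).** *Let $\delta<e^{-\varepsilon^2}$ and $k\in(1,\infty]$. For $w,x\in\mathbb R^d$, define*

$$\ell(w,x):=(1+\|x\|)\max(1,\|w\|)-\langle w,x\rangle.$$

*On every dataset, $\Psi$ lies in the unit ball, and $f(w)-f^*>\frac12\|w-w^*\|$ whenever $w^*\in\Psi$ and $\|w-w^*\|>4$. For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$, each of the following holds for some $\mathcal D$ satisfying Assumption 6.1 with $G=3$.*

1. $\mathbb E[f(\mathcal A(\mathcal Z))-f^*]\ge\dfrac{1-\delta}{2e^{1+\varepsilon}}\,n^{-(1-1/k)}$.
2. *Under (3), $\mathbb E[f(\mathcal A(\mathcal Z))-f^*]\ge c_\kappa\,\varphi^{1-1/k}$, where $c_\kappa>0$ depends only on $\kappa$.*

This implies Theorem 6.5, because $n\varphi$ depends only on $d,\varepsilon,\delta$ and $16G\varphi^{1-1/k}\le48$. The case $k=\infty$ is uniform Lipschitzness.

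**Proof.** The loss is convex and $(1+2\|x\|)$-Lipschitz. Both constructions below have $(\mathbb E\|x\|^k)^{1/k}=1$, so Assumption 6.1 holds with $G=3$.

Write $w=Mu$ with $M=\max(1,\|w\|)$, and let $\bar x=\frac1n\sum_ix_i$. Then $\|u\|\le1$ and

$$f(w)=Mf(u),\qquad f(u)=1+\tfrac1n\textstyle\sum_i\|x_i\|-\langle u,\bar x\rangle\ge1.$$

Hence $\Psi$ lies in the unit ball, and

$$f(w)-f^*\ge(M-1)+\big(\|\bar x\|-\langle u,\bar x\rangle\big).\tag{5}$$

Both terms are nonnegative. Sharpness follows from $M-1\ge\|w-w^*\|-2$. From now on, $u$ is the rescaled output of $\mathcal A$. It is also $(\varepsilon,\delta)$-DP.

**Part 1.** Let $x=\pm n^{1/k}e_1$ with probability $\frac1{2n}$ each, and $x=0$ otherwise. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one sample is nonzero. Condition on this event and on that sample's position. Its two equally likely signs give neighboring datasets.

Let $q_+=\mathbb P(u_1\le0\mid+)$ and $q_-=\mathbb P(u_1>0\mid-)$. Privacy gives $1-q_+\le e^\varepsilon q_-+\delta$. So $\langle u,\bar x\rangle\le0$ with conditional probability at least $\frac12(q_++q_-)\ge\frac12(1-\delta)e^{-\varepsilon}$. When this happens, (5) is at least $\|\bar x\|=n^{1/k-1}$.

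**Part 2.** Put $L:=\frac{\kappa}{900}\log(1/\delta)$.

Suppose first that $L<\max(1,\varepsilon)$. Since $\varepsilon^2<\log(1/\delta)$, both $\varepsilon$ and $\log(1/\delta)$ are bounded in terms of $\kappa$. By (3), $\sqrt d/\varepsilon\le1/\delta$, so $n\varphi$ is bounded as well. Also $\delta\le\min(\varepsilon,e^{-\varepsilon^2})<0.8$. Part 1 then gives the claim.

Now let $L\ge\max(1,\varepsilon)$, and set

$$m:=\Big\lfloor\tfrac1{30}\sqrt{d/L}\Big\rfloor,\qquad p:=\frac{mL}{2n\varepsilon}.$$

By (3), $m\ge1$. So $p$ lies between $\frac1{120}$ and $\frac1{60}$ times $\sqrt{dL}/(n\varepsilon)$. In particular, $p<1$ and $p=\Theta(\sqrt\kappa\,\varphi)$. Generate the data in three steps.

- Draw $\mu$ uniformly from $[-1,1]^d$.
- Given $\mu$, draw $z_1,\dots,z_m\in\{\pm1\}^d$, each with mean $\mu$ and with all coordinates independent. Put $z_0=0$.
- Independently, draw i.i.d. indices $J_1,\dots,J_n$, each equal to $0$ with probability $1-p$ and otherwise uniform on $[m]$. Set $x_i=p^{-1/k}z_{J_i}/\sqrt d$.

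Given $z=(z_1,\dots,z_m)$, the samples are i.i.d. from a distribution $\mathcal D_z$ with $(\mathbb E\|x\|^k)^{1/k}=1$. Since $\mathbb E[\bar x\mid\mu]=p^{1-1/k}\mu/\sqrt d$ and $\|\mu\|\ge\|\mu\|_1/\sqrt d$, Jensen's inequality gives

$$\mathbb E\|\bar x\|\ge p^{1-1/k}\,\mathbb E\|\mu\|_1/d=\tfrac12\,p^{1-1/k}.$$

On the other hand, Lemma D.2 below gives

$$\mathbb E\langle u,\bar x\rangle=\frac{p^{1-1/k}}{\sqrt d}\cdot\frac1{nm}\sum_{i\in[n]}\sum_{j\in[m]}\mathbb E\big[\langle u,z_j\rangle\mid J_i=j\big]\le\tfrac14\,p^{1-1/k}.\tag{6}$$

By (5), the expected risk averaged over $z$ is at least $\frac14p^{1-1/k}$. Some $\mathcal D_z$ attains at least this average. ∎

**Lemma D.2 (Correlation Bound).** *In this construction, $\mathbb E[\langle u,z_j\rangle\mid J_i=j]\le\sqrt d/4$ for all $i\in[n]$ and $j\in[m]$.*

**Proof.** Condition on $J_i=j$ throughout. This leaves the law of $(\mu,z)$ unchanged, and $J=(J_1,\dots,J_n)$ remains independent of $(\mu,z)$. For $l\in[m]$, define the score $Y_l:=\langle u,z_l-\mu\rangle$.

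*The correlation is a sum of scores.* Laplace's rule of succession states that a coin with uniformly distributed bias has posterior mean $(s+1)/(m+2)$ after $s$ heads in $m$ tosses. Applied to each coordinate, it gives $\mathbb E[\mu\mid z]=\frac1{m+2}\sum_lz_l$. Given $z$, the output $u$ is independent of $\mu$. Hence $\sum_l\mathbb E\langle u,z_l\rangle=(m+2)\,\mathbb E\langle u,\mu\rangle$, which says that $\sum_l\mathbb E[Y_l]=2\,\mathbb E\langle u,\mu\rangle$. Therefore

$$\mathbb E\langle u,z_j\rangle=\mathbb E[Y_j]+\frac12\sum_{l=1}^m\mathbb E[Y_l].\tag{7}$$

*Privacy makes each score small.* Fix $l$, and let $N$ be the number of indices $J_1,\dots,J_n$ equal to $l$. Let $u'$ be the rescaled output when the corresponding $N$ samples are replaced by zero. Given $(\mu,J)$, the vector $u'$ is independent of $z_l$.

Conditionally on $(\mu,J,u')$, the quantity $\langle u',z_l-\mu\rangle$ is a sum of independent centered terms with ranges of lengths $2|u'_1|,\dots,2|u'_d|$. Since $\|u'\|\le1$, Hoeffding's inequality shows that it exceeds $s>0$ with probability at most $e^{-s^2/2}$. Apply (1) with $(\mu,z,J)$ fixed, and then average over $(\mu,z)$:

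$$\mathbb P(Y_l>s\mid J)\le e^{\varepsilon N}\big(e^{-s^2/2}+\delta/\varepsilon\big).\tag{8}$$

Let $\beta:=1/\max(1,\varepsilon)$. The count $N$ is at most $1$ plus a $\mathrm{Binomial}(n-1,p/m)$ variable. Since $e^y-1\le2y$ on $[0,1]$,

$$\mathbb E\big[e^{\beta\varepsilon N}\big]\le\exp\big(\beta\varepsilon+2\beta\varepsilon np/m\big)=e^{\beta(\varepsilon+L)}\le e^{2\beta L}.$$

A probability is at most its $\beta$-th power, and $(x+y)^\beta\le x^\beta+y^\beta$. Moreover, (3) gives $(e^{2L}\delta/\varepsilon)^\beta\le(\delta^{1-\kappa}/\varepsilon)^\beta\le d^{-1/2}$. Raising (8) to the power $\beta$ and averaging over $J$ therefore yields

$$\mathbb P(Y_l>s)\le e^{\beta(2L-s^2/2)}+d^{-1/2}.$$

We have $Y_l\le2\sqrt d$ and $1\le1/\beta\le L$. Integrating the tail gives

$$\mathbb E[Y_l]\le2\sqrt L+\int_{2\sqrt L}^\infty e^{\beta(2L-s^2/2)}\,ds+2\le2\sqrt L+\frac1{2\beta\sqrt L}+2\le5\sqrt L.$$

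By (7) and the choice of $m$, we conclude that $\mathbb E\langle u,z_j\rangle\le\frac{3m}2\cdot5\sqrt L\le\sqrt d/4$. ∎

## E. Examples for Condition (3)

These examples support Remark 6.6 and are not used in the proofs above. Let $k=2$ and $\varepsilon=1$. Consider any convex loss satisfying Assumption 6.1 for which $f$ always has a minimizer in the unit ball. This includes our loss and that of DKXZS.

In both examples, $\delta<e^{-\varepsilon^2}$ and $\varphi=\Theta(n^{-1/2})$. The scale-invariant bound would therefore assert risk $\Omega(Gn^{-1/4})$. In both, a private algorithm has expected risk $\mathcal O(Gn^{-1/2})$.

**Very small $\delta$.** Take $d=1$ and $\delta=e^{-n}$, which violates only the first inequality in (3). Replace $f_i$ by zero whenever $G_i>\tau:=G\sqrt n$. This changes suboptimality on the unit ball by at most $\frac2n\sum_iG_i\mathbf 1\{G_i>\tau\}$, whose expectation is at most $2G^2/\tau$.

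Now run the exponential mechanism of Bassily et al. (2014). For $n$ convex $\tau$-Lipschitz losses on the unit ball, it is $(\varepsilon,0)$-DP and has expected risk $\mathcal O(\tau d/(n\varepsilon))$. The total is $\mathcal O(G/\sqrt n)$.

**Large $\delta$.** Take $d=n$ and $\delta=1/3$, which violates only the second inequality in (3). Run $T=\lfloor n/3\rfloor$ steps of projected SGD on the unit ball from the origin, with one uniformly chosen sample per step and no clipping or noise. Output a uniformly chosen iterate.

Any given sample is read with probability at most $1/3$, so the algorithm is $(0,1/3)$-DP. With $\eta=1/(G\sqrt T)$, the usual telescoping of $\|w_t-w^*\|^2$ bounds the expected risk by

$$\frac1{2\eta T}+\frac\eta2\,\mathbb E\Big[\frac1n\sum_iG_i^2\Big]\le\frac{G}{\sqrt T}=\mathcal O(G/\sqrt n).$$
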